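# Cooling Rates for Maximum a Posteriori Estimation in Overfitted Gaussian Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

## Summary

The SAME algorithm of Doucet and Robert converges to the maximum *a posteriori* parameters when it uses about $a\log i$ copies of the hidden chain at iteration $i$, for a sufficiently small constant $a$. We bound the largest admissible $a$ when $s$ states are fitted to $T$ observations. We treat hidden Markov models and mixtures with spherical Gaussian components, unknown variances and conjugate priors, and the bounds hold almost surely as $T\to\infty$ with $s$ fixed. If the data come from a model of the fitted type with fewer than $s$ states, then $a$ can be taken of order $s/(T\log s)$. Conversely, in each dimension $d\ge2$ we construct one three-component mixture for which $a$ is at most of order $s^{1+7/(d-1)}/T$ for every $s\geq3$, up to powers of $\log s$. Thus no power of $s$ larger than one is achievable in all dimensions. In dimension one, the example shows that the order $1/T$ is exact for each $s\ge4$.

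*Some key words:* Data augmentation; Hidden Markov models; Lower bound; Overfitted mixtures; Simulated annealing.

## 1 Introduction

### 1.1 Background

Doucet & Robert (2000) compute maximum *a posteriori* (MAP) estimates for hidden Markov models (HMM's) by *state augmentation for marginal estimation* (SAME). Their Gibbs sampler carries $\gamma(i)$ copies of the missing data at iteration $i$, so that it targets the posterior raised to the power $\gamma(i)$. They prove convergence in total variation when $\gamma(i)\approx a\log i$ and $a$ is below a threshold given by a minorization constant, which is not evaluated. Related schemes appear in Doucet, Godsill & Robert (2002) and Gaetan & Yao (2003). The size of $a$ matters, since about $e^{\gamma/a}$ iterations are needed to reach $\gamma$ copies.

For classical annealing, the best constant is the reciprocal of a critical depth of the energy (Hajek, 1988; Holley, Kusuoka & Stroock, 1989; Fournier & Tardif, 2021). These theorems take the energy as given. In an HMM the user can change it by fitting more states than the data require.

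Mixture likelihoods have bad local maxima when the number of components is correct (Jin *et al.*, 2016). For equally weighted Gaussian location mixtures, Chen *et al.* (2024) describe such maxima, including in overfitted models: one fitted component covers several clusters, or several share one cluster. Free weights and spare components can help. Zhou *et al.* (2025) prove that randomly initialized gradient EM recovers a well-separated location mixture after mild overfitting, and a recent preprint (arXiv:2612.34252) reports global convergence of EM for univariate mixtures with free weights. Woodard & Rosenthal (2013) prove exponentially slow mixing of a Gibbs sampler in a different latent variable model.

The closest results on how depth varies with model size concern neural networks. Freeman & Bruna (2017) bound barriers by a quantity that decreases with the width, and Venturi, Bandeira & Bruna (2019) construct spurious valleys at arbitrary widths. We know of no earlier two-sided bounds on the depth, or on the cooling constant, as a function of the number of states of an HMM or mixture.

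### 1.2 Resolution

Let $a_{s,T}$ be the supremum of the admissible constants. For the Gaussian models of §2, and data from a fixed three-component mixture in dimension $d\ge2$, we prove that for every $s\ge4$, almost surely,

$$
\frac{cs}{\log s}\le\liminf_{T\to\infty}Ta_{s,T}\le\limsup_{T\to\infty}Ta_{s,T}\le Cs^{1+7/(d-1)}(\log s)^{d+6}.
$$

The first inequality holds more generally, for any true model of the fitted type with fewer than $s$ states. Its proof frees a few rarely visited states and rebuilds the true model on them. The idea of removing and reusing units is taken from Freeman & Bruna (2017).

The last inequality is the main result. It requires a well in which every one of the $s$ fitted components is useful by a quantified amount, although three would fit the data exactly. In our example one broad component covers two outer clusters. It also covers part of a central cluster, so the other components have to approximate the positive part of a difference of densities. This function has a kink along a convex surface. We bound from below both the error at the kink and the gain from one more component.

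### 1.3 Plan

Section 2 specifies the models and Section 3 recalls the algorithm. Section 4 gives the improved cooling rate. Section 5 presents the example and the limit it places on further improvement. The proofs are in the Appendix.

## 2 Estimation in Gaussian HMM's

For $\zeta=(m,\sigma)\in\mathbb R^d\times(0,\infty)$, let $\varphi_\zeta$ be the density of $\mathcal N(m,\sigma^2I_d)$. Given hidden states $x_t\in\{1,\ldots,s\}$, the observations $y_t$ are independent with densities $\varphi_{\xi_{x_t}}$, where $\xi_j=(m_j,\sigma_j)$. We treat two models together.

* In the *HMM*, $x_1$ is uniform and the chain has an unknown transition matrix $\Pi=(\pi_{jl})$.
* In the *mixture*, the $x_t$ are independent, and $\Pi$ is the single row of unknown weights.

We write $\xi=(\xi_1,\ldots,\xi_s)$ and $\theta=(\xi,\Pi)\in\Theta$, where the entries of $\Pi$ are positive. The components and rows are *a priori* independent. Each row has a Dirichlet prior with parameters at least one. As in Doucet & Robert (2000, §5.1), the prior $p_j$ of $\xi_j$ is

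$$
m_j\mid\sigma_j^2\sim\mathcal N(\alpha_j,\sigma_j^2I_d/\lambda_j),\qquad \sigma_j^2\sim\mathcal{IG}\{(\lambda_j+3)/2,\beta_j/2\},\tag{1}
$$

with $\lambda_j,\beta_j>0$. The prior does not depend on $T$. Densities and volumes on $\Theta$ refer to Lebesgue measure in $(m_j,\sigma_j^2,\Pi)$.

With $p^*$ the true joint density of the data, set

$$
\Lambda(\theta)=\log\frac{p(y_{1:T}\mid\theta)}{p^*(y_{1:T})},\qquad U(\theta)=-\Lambda(\theta)-\log p(\theta).
$$

MAP estimation is the minimization of $U$. The word *eventually* will mean almost surely, for all sufficiently large $T$.

Both $\log\varphi_\zeta(y)$ and $\log p_j(\zeta)$ are concave functions of $(m/\sigma,1/\sigma)$. We call these the *concave coordinates*. A *segment* between two values of a component is always taken in these coordinates.

## 3 State Augmentation and its Cooling Constant

### 3.1 The SAME algorithm

Let $\gamma(i)$ be a deterministic nondecreasing sequence of positive integers. Iteration $i$, with $\gamma=\gamma(i)$, has two steps.

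1. Draw a collection $\mathbf x$ of $\gamma$ independent paths from $p(x_{1:T}\mid y_{1:T},\theta^{(i-1)})$.
2. Draw $\theta^{(i)}$ from $P_{\mathbf x}(d\theta)\propto\prod_{l=1}^{\gamma}p\{\theta,x_{1:T}(l)\mid y_{1:T}\}\,d\theta$.

The kernel $K_\gamma$ has invariant density $q_\gamma\propto e^{-\gamma U}$. If $\nu_\gamma$ is the stationary law of $\mathbf x$, then

$$
q_\gamma(d\theta)K_\gamma(\theta,d\theta')=\sum_{\mathbf x}\nu_\gamma(\mathbf x)P_{\mathbf x}(d\theta)P_{\mathbf x}(d\theta').\tag{2}
$$

Under $P_{\mathbf x}$ the components and rows are independent. The rows are Dirichlet, with parameters at least one and of sum $O(\gamma T)$. Suppose the paths visit state $j$ a total of $N$ times. Then $\sigma_j^{-2}$ is Gamma, with shape $\{\gamma(d+\lambda_j+5)+d(N-1)\}/2-1$ and rate at least $\gamma\beta_j/2$. Given $\sigma_j$, the mean $m_j$ is normal with covariance $\sigma_j^2I_d/(\gamma\lambda_j+N)$, and is centred in the convex hull of $\alpha_j$ and the data.

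### 3.2 The cooling constant

Let $\mu_i$ be the law of $\theta^{(i)}$. We define $a_{s,T}$ as the supremum of the $a>0$ for which the schedule

$$
\gamma(i)=\max\{1,\lfloor a\log(i+1)\rfloor\}\tag{3}
$$

gives, for every initial law $\mu_0$, the total variation convergence

$$
\lim_{i\to\infty}\|\mu_i-q_{\gamma(i)}\|=0.\tag{4}
$$

This is the conclusion of Theorem 1 of Doucet & Robert (2000).

## 4 Convergence properties

### 4.1 Assumptions

*Assumption 1.* The data come from a model of the fitted type with $k<s$ states. For an HMM, the true initial law and transition matrix are arbitrary.

No condition is placed on the number or the nondegeneracy of the posterior modes.

### 4.2 Paths and mixing rates

We first bound the barriers of $U$. Under Assumption 1, eventually, there is a point $\theta^\circ$ to which every $\theta\in\Theta$ can be joined by a continuous path in $\Theta$ along which

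$$
U\le U(\theta)+D,\qquad D=CT\frac{\log s}{s}.\tag{5}
$$

Here $C$ depends only on the true model; see Appendices A-1 and A-2.

Appendix A-3 converts (5) into a mixing bound. For fixed data and $\varepsilon>0$, there are $c',C'>0$ such that, for all $\theta$, $\gamma$ and $n\ge1$,

$$
\|K_\gamma^n(\theta,\cdot)-q_\gamma\|\le\exp\{C'\gamma-c'(n-1)e^{-\gamma(D+\varepsilon)}\}.\tag{6}
$$

The schedule (3) stays at level $\gamma$ for a number of iterations of order $e^{\gamma/a}$. This leads to the first theorem.

**Theorem 1** *Under Assumption 1, there is $c>0$, depending only on the true model, with the following property. For each $s>k$, eventually, every schedule (3) with*

$$
0<a\le\frac{cs}{T\log s}
$$

*satisfies (4) for all initial laws.*

## 5 Application to a finite Gaussian mixture

### 5.1 The example

Let $e$ be the first basis vector of $\mathbb R^d$. The observations are now independent with density

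$$
f=\frac{1-\eta}{2}\{\varphi_{(-e,\tau)}+\varphi_{(e,\tau)}\}+\eta\,\varphi_{(0,\tau)},\qquad\eta=\tau^{1/2}.\tag{7}
$$

This is a three-state model of either type. Put $\sigma_0=d^{-1/2}$ and, for $n=1,2$, define the broad and central regions

$$
\mathcal B_n=\{\zeta:\max(|m|,|\sigma-\sigma_0|)<n\rho\},\qquad \mathcal C_n=\{\zeta:\max(|m|,\sigma)<n\rho\}.
$$

We choose $\rho$ small and then $\tau$ small, both depending only on $d$. In particular, $f$ does not depend on $s$.

Let $W_n=\mathcal B_n\times\mathcal C_n^{s-1}$. We call $W_1$ the *well* and $W_2\setminus W_1$ its *wall*. We write $\theta\in W_n$ when $\xi\in W_n$, whatever $\Pi$ may be.

### 5.2 Depth of the well

For a positive integrable function $g$, let

$$
\mathcal H(g)=\int\{f\log(f/g)-f+g\}.
$$

This functional is convex, and it does not increase when $g$ is normalized to integrate to one. Let $g_\xi=\sum_j\pi_j\varphi_{\xi_j}$ minimize it over probability vectors $\pi$, with zero entries allowed. The optimality conditions (Lindsay, 1983) are

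$$
\int f\varphi_{\xi_j}/g_\xi\le1,\qquad\text{with equality if }\pi_j>0.\tag{8}
$$

Set $\kappa_s=\inf_{\xi\in W_1}\mathcal H(g_\xi)$, which is nonincreasing in $s\geq1$. Appendix A-4 shows that reaching the wall costs at least as much as losing one component:

$$
\mathcal H(g_\xi)\ge\kappa_{s-1}\ \text{ on }W_2\setminus W_1,\qquad\text{and}\qquad\kappa_s\ge2.\tag{9}
$$

The depth per observation is therefore at least $\Delta_s=\kappa_{s-1}-\kappa_s$. The central estimate, proved in Appendix A-5, is that for every $s\ge3$,

$$
\Delta_s\ge\begin{cases}c\,s^{-1-7/(d-1)}(\log s)^{-d-6},&d\ge2,\\[2pt] s^{-Cs},&d=1,\end{cases}\tag{10}
$$

where $c,C>0$ depend only on $d$.

### 5.3 Escape from the well

Fix $\varepsilon>0$ and rescale the posterior as $w=\exp\{T(\kappa_s+\varepsilon)-U\}$. There is a ball $G\subset\Theta$ in the well, independent of $T$, such that eventually

$$
w\ge1\ \text{ on }G,\qquad w\le e^{-T(\Delta_s-2\varepsilon)}\ \text{ on }W_2\setminus W_1.\tag{11}
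$$

A Gibbs sampler can make long jumps, so (11) does not by itself confine the chain. We also show that eventually, for all $\gamma\ge1$,

$$
\int_{W_1}w^\gamma(\theta)K_\gamma(\theta,W_1^c)\,d\theta\le C'T^3e^{-\gamma T(\Delta_s-2\varepsilon)},\tag{12}
$$

with $C'$ independent of $T$ and $\gamma$. Both bounds are proved in Appendix A-6. They give the main result; see Appendix A-7.

**Theorem 2** *Let the data be independent with density (7), and fit either model with $s\ge3$ states. For each $\varepsilon\in(0,\Delta_s)$ there is a ball $G\subset\Theta$ such that, eventually, the following statements hold for all deterministic nondecreasing schedules.*

*(i) The posterior density on $W_1$ is at most $e^{-T}$ times its supremum over $\Theta$.*

*(ii) If $\theta^{(0)}$ is uniform on $G$, then for every $n$,*

$$
\Pr\{\theta^{(i)}\notin W_1\text{ for some }i\le n\}\le e^{-\varepsilon T/10}+\sum_{i=1}^ne^{-(\Delta_s-\varepsilon)T\gamma(i)}.\tag{13}
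$$

*(iii) If the series in (13) converges, then from every initial law the chain has positive probability of staying in $W_1$ from some time onwards, and (4) fails.*

*Consequently $\limsup_{T\to\infty}Ta_{s,T}\le1/\Delta_s$ almost surely, where $\Delta_s$ satisfies (10).*

Theorems 1 and 2 give the inequalities of §1.2. For any $\epsilon>0$, taking $d>1+7/\epsilon$ shows that $s/\log s$ cannot be replaced by $s^{1+\epsilon}$ in Theorem 1. Since (13) controls the whole trajectory, keeping the best value visited does not help: from $G$, every schedule needs exponentially many iterations in $T$.

The obstruction is also present under the regularity assumptions of Doucet & Robert (2000). Their boundedness and entropy conditions hold for our priors. If the Dirichlet parameters exceed one, the posterior vanishes at the boundary of $\Theta$ and at infinity. Varying the hyperparameters adds to $U$ linear combinations of $m_j/\sigma_j^2$, $1/\sigma_j^2$ and $\log\pi_{jl}$, whose differentials span every direction. By Sard's theorem, the global maxima are then finite in number, interior and nondegenerate for almost all hyperparameters.

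We do not determine the exact exponent of $s$ in a fixed dimension, and for $d=1$ the gap between the two bounds is wide. Nor do we claim that a random start enters the well with high probability.

## Appendix

Positive constants $c,C$ may change from line to line. In A-1, A-2, A-4 and A-5 they do not depend on $s$ or on the prior. Terms $O(\cdot)$ as $T\to\infty$, and constants $c',C'$, may depend on both.

### A-1: Uniform likelihood bounds

Eventually $\max_{t\le T}|y_t|\le T$. Call $\zeta$ *regular* if $|m|\le T$ and $T^{-1}\le\sigma\le T^2$, and call $\xi$ regular if all its components are. For regular $\zeta$ and $|y|\le T$, the gradient of $\log\varphi_\zeta(y)$ in $\zeta$ is $O(T^5)$.

Any set of regular $\xi$ contains a $T^{-7}$-net of polynomial size. Rounding the entries of $\Pi$ up to positive multiples of $1/T$ and renormalizing gives one of polynomially many $\Pi'$, with $\Pi\le(1+s/T)\Pi'$ entrywise. These two approximations lower $\Lambda$ by at most $O(1)$.

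Suppose an upper bound on $\Lambda$ fails with exponentially small probability at each point of such a set, uniformly in the point and in $\Pi$. By the Borel–Cantelli lemma, it then holds eventually at all these points at once, up to $O(1)$. We call this the *net argument*. It allows zero entries in $\Pi$.

Since $Ee^{\Lambda(\theta)}=1$, Markov's inequality and the net argument give, eventually,

$$
\Lambda(\theta)\le T/s\quad\text{whenever }\xi\text{ is regular}.\tag{14}
$$

Given the true hidden path, the observations are independent, with bounded densities and Gaussian tails. Hence $E\prod_t\{1+F(y_t)/s\}\le(1+C/s)^T$, both for $F=\varphi_\zeta$ and for $F(y)=e^{c|y|^2}$ with $c$ small. The same argument gives, eventually and for all regular $\zeta$,

$$
\sum_t\log\{1+\varphi_\zeta(y_t)/s\}+\sum_t\log\{1+e^{c|y_t|^2}/s\}\le CT/s.\tag{15}
$$

### A-2: Path bound (5)

We first allow zero entries in $\Pi$ and work with $U_0=-\Lambda-\sum_j\log p_j(\xi_j)$. At the current $\theta$, let $r_{tj}=\Pr(x_t=j\mid y_{1:T},\theta)$ and $N_j=\sum_tr_{tj}$, and let $n_{jl}$ be the expected transition counts. Put

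$$
Q_j(\zeta)=-\log p_j(\zeta)-\sum_tr_{tj}\log\varphi_\zeta(y_t).
$$

The EM inequality (Dempster, Laird & Rubin, 1977) reads

$$
U_0(\theta')-U_0(\theta)\le\sum_j\{Q_j(\xi_j')-Q_j(\xi_j)\}+\sum_{j,l}n_{jl}\log(\pi_{jl}/\pi'_{jl}).\tag{16}
$$

For the mixture we use it only with unchanged weights, so the last sum is absent. Each term on the right is convex along segments.

*Step 1.* Move each $\xi_j$ along a segment to the minimizer of $Q_j$. By (16), $U_0$ never exceeds its initial value. The new mean lies in the convex hull of $\alpha_j$ and the data, and

$$
\sigma_j^2=\frac{\beta_j+\lambda_j|m_j-\alpha_j|^2+\sum_tr_{tj}|y_t-m_j|^2}{d+\lambda_j+5+dN_j}.
$$

Thus $\xi$ is now regular for large $T$. By (14), the initial value of $U_0$ was at least $-T/s-O(1)$.

*Step 2.* Recompute the $r_{tj}$, and let $J$ consist of the $k+1$ states with smallest $N_j$. Then $\sum_{j\in J}N_j\le(k+1)T/s$. Move their components along segments to $(0,1)$. In the HMM, also move their rows linearly to the uniform vector, which contributes at most $\sum_{j\in J}N_j\log s$ to (16).

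For $0\le r\le1$ and $z>0$, we have $r\log z\le r\log s+\log(1+z/s)$. Together with (15), this gives

$$
Q_j(0,1)-Q_j(\xi_j)\le O(1)+\sum_tr_{tj}\{\log\varphi_{\xi_j}(y_t)+|y_t|^2/2+C\}\le C(N_j\log s+T/s)+O(1).
$$

So $U_0$ rises by at most $CT(\log s)/s+O(1)$ during this step.

*Step 3.* The states of $J$ now have identical components and rows. In all rows simultaneously, transfer the mass on $J$ linearly to one of its members. This leaves the likelihood unchanged.

Let $J'$ be the other $k$ members. They can now be occupied only at time one in the HMM, and never in the mixture. All starting states in $J$ give the same likelihood, so paths avoiding $J'$ carry at least a fraction $1/(k+1)$ of the total. Move the components of $J'$ to the true components. In the HMM, also move their rows to the true transition matrix, supported on $J'$. Paths avoiding $J'$ are unaffected, so $U_0$ rises by $O(1)$. The components are still regular, and hence $\Lambda\le T/s$.

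*Step 4.* In the mixture, move the weights linearly to the true weights on $J'$. Along this move $\Lambda$ is concave and ends at zero. In either model, the paths within $J'$ now ensure $\Lambda\ge-\log s$, whatever the parameters of the other states. Move the other components along segments to $(0,1)$ and, in the HMM, their rows to the uniform vector. The functions $-\log p_j$ are convex and bounded below, so the total rise in this step is at most $T/s+O(1)$.

*Step 5.* The point reached depends only on the labels assigned to the $k$ true states. To change one label, copy its component and row to an unused state, transfer the weight or the incoming transitions to the copy, and reset the unused states as in Step 4. During this move $\Lambda\ge-\log s$ and $U_0\le O(1)$. Since $s>k$, such moves connect all labellings to a fixed one. By the last sentence of Step 1, they stay below the initial value of $U_0$ plus $T/s+O(1)$.

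Finally, replace each entry $\pi$ along the path by $(1-1/T)\pi+1/(sT)$. The likelihood is multiplied by at least $(1-1/T)^T\ge1/4$, and the Dirichlet terms of $U$ are $O(\log T)$. Joining the original $\theta$ linearly to its replacement raises $U$ by $O(1)$. Since $U\ge U_0-O(1)$, (5) follows.

### A-3: Mixing bound (6) and proof of Theorem 1

We adapt the path method of Holley, Kusuoka & Stroock (1989). The data are fixed here, and constants may depend on everything except $\gamma$ and the test function.

There is a compact $\Gamma\subset\Theta$ such that

$$
P_{\mathbf x}(\Gamma)\ge e^{-\varepsilon\gamma}/2\quad\text{for all }\gamma,\mathbf x.\tag{17}
$$

Indeed, the Gamma shapes and rates in §3.1 lie between $c'\gamma$ and $C'\gamma$, so the laws of $\xi$ are tight. For a Dirichlet law with parameters at least one and of sum $A$, a change of variables shows that the image of $\pi\mapsto(1-\delta)\pi+\delta/s$ has probability at least $(1-\delta)^{A-1}$. As $A\le C'\gamma$, a small $\delta$ gives (17).

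The sequence of collections $\mathbf x$ is a finite reversible chain with nonnegative spectrum. For a function $F(\mathbf x)$, let $M(\theta)$ and $V(\theta)$ be its conditional mean and variance given $\theta$. The Dirichlet form is $\mathcal E(F)=\int Vq_\gamma$. By (17), for any constant $z$,

$$
\operatorname{var}_{\nu_\gamma}(F)\le2e^{\varepsilon\gamma}\int_\Gamma\{V+(M-z)^2\}q_\gamma.\tag{18}
$$

Call an open ball in $\Theta$ *small* if $U$ and all the functions $\log p(x_{1:T}\mid y_{1:T},\cdot)$ vary by at most $\varepsilon$ on it. If $\theta,\theta'$ lie in intersecting small balls, then

$$
\{M(\theta')-M(\theta)\}^2\le E[\{F-M(\theta)\}^2\mid\theta']\le e^{2\varepsilon\gamma}V(\theta).
$$

Fix a small ball around $\theta^\circ$ and let $z$ be the average of $M$ on it. Cover $\Gamma$ by finitely many small balls. By (5), each of them starts a chain $O_0,\ldots,O_n$ of small balls, independent of $\gamma$, that ends at the fixed ball. Consecutive balls intersect, and $\sup_{O_l}U\le\inf_{O_0}U+D+2\varepsilon$. For independent $\theta_l$ uniform on $O_l$,

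$$
E\{M(\theta_0)-z\}^2\le E\{M(\theta_0)-M(\theta_n)\}^2\le ne^{2\varepsilon\gamma}\sum_{l<n}EV(\theta_l).
$$

Multiplying by $\sup_{O_0}q_\gamma\le e^{\gamma(D+2\varepsilon)}\inf_{O_l}q_\gamma$ and using (18), we obtain

$$
\operatorname{var}_{\nu_\gamma}(F)\le C'e^{\gamma(D+5\varepsilon)}\mathcal E(F).
$$

Also $\min\nu_\gamma\ge e^{-C'\gamma}$, because the complete posteriors are bounded above, and bounded below on a fixed ball. The spectral bound for finite reversible chains now gives (6), after renaming $\varepsilon$.

If $aD<1$, then (6) shows that $\|\mu_i-q_{\gamma(i)}\|\to0$ along the last iterations of the successive levels. Throughout level $\gamma+1$, the distance is at most its value at the end of level $\gamma$ plus $\|q_\gamma-q_{\gamma+1}\|$. This last term tends to zero. Indeed, $q_{\gamma+1}/q_\gamma$ is proportional to $e^{-(U-\inf U)}$, which is at most one and tends to one in $q_\gamma$-probability. Theorem 1 follows. ∎

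### A-4: Wall bound (9)

Here constants depend only on $d$. Take $\tau\le\rho\le\min(\sigma_0/4,1/100)$. Call $b=\pi\varphi_\zeta$ a *background* if $\zeta\in\mathcal B_2$ and $1/2\le\pi\le1$. Every background satisfies $ce^{-C|y|^2}\le b(y)\le C$. Let $\tilde f$ be (7) with the same weights and doubled standard deviations. For small $\tau$,

$$
f/b+f/b^2\le C\tilde f.\tag{19}
$$

Let $\delta_\rho$ be the supremum of $\varphi_{(m,\sigma)}(y)$ over $|m|\le2\rho$, $\sigma\le3\rho$ and $|y|\ge3/4$. Then $\delta_\rho=o(\rho^2)$ as $\rho\to0$. The function

$$
A(m,\sigma)=\frac d2\log(2\pi\sigma^2)+\frac{1+|m|^2}{2\sigma^2}
$$

has its minimum at $\zeta_0=(0,\sigma_0)$, and exceeds it by at least $c\rho^2$ on $\mathcal B_2\setminus\mathcal B_1$. As $\tau\to0$, $\int f\log\varphi_\zeta=-A(\zeta)+o(1)$ uniformly on $\mathcal B_2$.

Let $\xi\in W_2$, with optimal weights $\pi_j$. On $O=\{3/4\le|y|\le5/4\}$ we have $g_\xi\le(\pi_1+C\delta_\rho)\varphi_{\xi_1}$. The complement of $O$ has $f$-probability $P=O(\tau^{1/2})$. Jensen's inequality and $f\le\tau^{-d}$ give

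$$
\int_{O^c}f\log g_\xi\le Pd\log(1/\tau)+P\log(1/P)=o(1).
$$

Thus, for fixed $\rho$ and uniformly in $s$ and $\xi$,

$$
\int f\log g_\xi\le\log(\pi_1+C\delta_\rho)-A(\xi_1)+o(1).\tag{20}
$$

For small $\rho$ and then small $\tau$, (20) has three consequences.

* Comparison with $\varphi_{\xi_1}$ gives $\pi_1\ge1/2$, so $b=\pi_1\varphi_{\xi_1}$ is a background.
* If $\xi_1\notin\mathcal B_1$, then $\mathcal H(g_\xi)\ge\mathcal H(\varphi_{\zeta_0})\ge\kappa_{s-1}$.
* Since $\int f\log f\to\infty$, we have $\kappa_s\ge2$ for all $s$.

Now let $\zeta\in\mathcal C_2\setminus\mathcal C_1$. We have $\int\varphi_\zeta\varphi_{(z,2\tau)}=\varphi_{(m,\sigma')}(z)$, where $\sigma'=(\sigma^2+4\tau^2)^{1/2}\le3\rho$ and $\max(|m|,\sigma')\ge\rho$. By (19),

$$
\int f\varphi_\zeta/g_\xi\le C\int\tilde f\varphi_\zeta\le C(\delta_\rho+\eta\rho^{-d})<1.
$$

By (8), every component in $\mathcal C_2\setminus\mathcal C_1$ has weight zero. If $\xi$ is in the wall and $\xi_1\in\mathcal B_1$, there is at least one such component. Deleting them all shows that $\mathcal H(g_\xi)\ge\kappa_{s-1}$, which completes (9).

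### A-5: Depth bound (10)

Let $s\ge2$ and $\xi\in W_1$. Write $g_\xi=b+u$, where $b$ is a background and $u=\sum_{j\ge2}\pi_j\varphi_{\xi_j}$. We show that one more central component lowers $\mathcal H$ by a definite amount.

**The target of the central components.** On $|y|\le1/4$,

$$
f(y)=\eta\varphi_{(0,\tau)}(y)\Big\{1+\frac{1-\eta}{\eta}e^{-1/(2\tau^2)}\cosh(y\cdot e/\tau^2)\Big\}.
$$

The second term in braces and its first two derivatives vanish uniformly as $\tau\to0$. Hence $\ell=\log(f/b)$ has Hessian $-\tau^{-2}I_d+O(1)$ on this ball. For small $\tau$, it is concave there and $\ell(0)\ge2$. Also, by (19), $f/b\le1/2$ for $\rho\le|y|\le3/4$. The set $\Omega=\{|y|\le1/4:f\ge b\}$ is therefore convex and lies in $\{|y|<\rho\}$.

Define

$$
u_b=(f-b)1_\Omega,\qquad g_b=b+u_b,\qquad\omega=1-f/g_b,\qquad\Phi(z)=z-1-\log z.
$$

Since $u_b\omega=0$, every integrable $v\ge0$ satisfies

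$$
\mathcal H(b+v)-\mathcal H(g_b)=\int v\omega+\int f\,\Phi\{(b+v)/g_b\}.\tag{21}
$$

The function $\omega$ is nonnegative on $|y|\le3/4$, at least $1/2$ on $1/4\le|y|\le1/2$, and at least $-C\tilde f$ everywhere. For $\zeta\in\mathcal C_1$ it follows that

$$
\int\varphi_\zeta\omega\ge c\inf_{|y|\le1/2}\varphi_\zeta(y)-C\sup_{|y|\ge3/4}\varphi_\zeta(y)\ge0
$$

when $\rho$ is small, because the ratio of the infimum to the supremum is at least $e^{c/\rho^2}$. Thus $\int u\omega\ge0$.

From now on $\rho$ and $\tau$ are fixed. Constants may depend on them, but not on $s$, $\xi$ or $b$.

**The error at the kink.** Write $y=(y^1,y')$ with $y'\in\mathbb R^{d-1}$; for $d=1$ there is no $y'$. As $\nabla\ell$ is bounded on the ball, there is $r_0\in(0,\rho)$ with $\ell(0,y')\ge1$ for $|y'|\le r_0$. The half-line from $(0,y')$ in direction $e$ leaves $\Omega$ at an abscissa $z(y')\in[c,1]$, where $\ell=0$. For small $h$, consider the layer

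$$
S_h=\{y:|y'|\le r_0,\ z(y')-h\le y^1\le z(y')-h/2\}.
$$

Its volume is a constant times $h$. Concavity gives $\ell\ge h/2$ on it, so

$$
u_b(y)\ge ch,\qquad u_b(y+he)=0\qquad(y\in S_h).\tag{22}
$$

We will choose $h$ so that, on at least half of $S_h$,

$$
u(y)\le5u(y+he)+h^2.\tag{23}
$$

The weights sum to at most one, so it suffices to obtain (23) for every component. Let $L^2=2(d+2)\log(1/h)$, so that $h^{-d}e^{-L^2/2}=h^2$.

* If $\sigma\ge hL$, then $\varphi_\zeta$ satisfies (23) everywhere. For $|y-m|\le L\sigma$, the ratio $\varphi_\zeta(y)/\varphi_\zeta(y+he)$ is at most $e^{3/2}<5$. Otherwise $\varphi_\zeta(y)\le h^2$.
* If $\sigma<hL$, then $\varphi_\zeta(y)\le h^2$ for $|y-m|\ge hL^2$. This holds because $\varphi_\zeta(y)$ increases with $\sigma$ as long as $\sigma\le|y-m|/\sqrt d$.

For $d\ge2$, take

$$
h=c_0s^{-1/(d-1)}/\log s,\tag{24}
$$

with $c_0$ so small that $s(hL^2)^{d-1}\le r_0^{d-1}/2$ for all $s\ge2$. The projections of the exceptional balls then cover at most half of $\{|y'|\le r_0\}$, which proves (23).

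For $d=1$, put $R=C_0s^2$ with $C_0$ large. The intervals $[h/R,hR)$, for $h=R^{-2},R^{-4},\ldots,R^{-2s}$, are disjoint. Choose $h$ so that its interval contains none of $\sigma_2,\ldots,\sigma_s$. Since $L\le R$, components with $\sigma\ge hR$ satisfy (23). A component with $\sigma<h/R$ is at most

$$
(R/h)\exp\{-R^2/(128s^2)\}\le h^2
$$

at distance $h/(8s)$ or more from its mean. The excluded length is at most $h/4$, which again proves (23).

By (22) and (23), $|u-u_b|\ge ch$ at $y$ or at $y+he$, for half of the points $y\in S_h$. So this inequality holds on a subset of the unit ball of volume at least $ch$. On that ball, $f$ and $g_b$ lie between positive constants. Since $\Phi(z)\ge c\min\{(z-1)^2,1\}$, (21) gives

$$
\mathcal H(g_\xi)-\mathcal H(g_b)\ge ch^3.\tag{25}
$$

**Smoothing the kink.** Let $u^r=u_b*\varphi_{(0,r)}$. We claim that

$$
\mathcal H(b+u^r)-\mathcal H(g_b)\le Cr^3.\tag{26}
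$$

Write $u_b=\psi_+$, where $\psi$ is $f-b$ times a smooth nonnegative cutoff, equal to one on $|y|\le1/4$ and to zero on $|y|\ge1/2$. As $u_b$ is Lipschitz, $\|u^r-u_b\|_\infty\le Cr$. By Jensen's inequality,

$$
u^r\ge u_b-|\psi*\varphi_{(0,r)}-\psi|,
$$

and the subtracted term has integral at most $Cr^2$. Since $u^r$ and $u_b$ have the same integral, $\|u^r-u_b\|_1\le Cr^2$. By Taylor's formula and (19), the second term of (21), with $v=u^r$, is at most $\int f(u^r-u_b)^2/(2b^2)\le Cr^3$.

The first term is at most $E\int u_b(y)\omega_+(y+rZ)\,dy$, where $Z$ is standard normal. The integrand vanishes unless $y\in\Omega$ and $y+rZ\notin\Omega$. By convexity, these $y$ have volume at most $Cr|Z|$. Both factors are then at most $Cr|Z|$, because $u_b\le C\operatorname{dist}(\cdot,\Omega^c)$ and $\omega_+\le C\operatorname{dist}(\cdot,\Omega)$. This proves (26).

**Adding one component.** We use the random choice behind greedy mixture approximation (Li & Barron, 1999). Take $r<\rho$ to be a small constant multiple of $h$. Then (25) and (26) give $\mathcal H(b+u^r)\le\mathcal H(g_\xi)-ch^3$.

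Let $M=\int u_b\in(0,1]$, draw $Y$ from $u_b/M$, and put $v=M\varphi_{(Y,r)}$. Then $(Y,r)\in\mathcal C_1$, $Ev=u^r$ and $\int v^2\le Ch^{-d}$. For $0\le t\le1$, Taylor's formula around the mean, followed by convexity and (19), gives

$$
\begin{aligned}
E\,\mathcal H\{b+(1-t)u+tv\}&\le\mathcal H\{b+(1-t)u+tu^r\}+\frac{t^2}{2}E\int\frac{fv^2}{b^2}\\
&\le\mathcal H(g_\xi)-cth^3+Ct^2h^{-d}.
\end{aligned}
$$

Take $t$ to be a small multiple of $h^{d+3}$. For some value of $Y$ the gain is at least $ch^{d+6}$, and normalization preserves this gain. Hence $\kappa_{s+1}\le\mathcal H(g_\xi)-ch^{d+6}$.

Now take the infimum over $\xi$, using (24) when $d\ge2$ and $h\ge R^{-2s}$ when $d=1$. Since $(d+6)/(d-1)=1+7/(d-1)$, this proves (10).

### A-6: Sample bound (11) and flow bound (12)

Let $\xi\in W_2$ and let $\Pi$ be arbitrary. Summing over hidden paths and using (8), we have in both models

$$
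E\Big\{p(y_{1:T}\mid\theta)\Big/\prod_tg_\xi(y_t)\Big\}=\sum_{x_{1:T}}p(x_{1:T}\mid\Pi)\prod_t\int\frac{f\varphi_{\xi_{x_t}}}{g_\xi}\le1.
$$

The independent variables $X_t=\log\{g_\xi(y_t)/f(y_t)\}$ have mean $-\mathcal H(g_\xi)$. They satisfy $Ee^{X_t}=1$ and, by (19), $Ee^{-X_t}\le C$. Markov's inequality and Chernoff's bound give, uniformly,

$$
\Pr[\Lambda(\theta)>-T\{\mathcal H(g_\xi)-\varepsilon/2\}]\le2e^{-c'T}.
$$

The net argument handles regular $\xi$. If $\xi\in W_2$ is not regular, then $\sigma=\min_j\sigma_j<1/T$. The prior (1) and the strong law then give

$$
-U\le dT\log(1/\sigma)+O(T)-c'\sigma^{-2}\le-c'T^2/2.
$$

By (9), we therefore have, eventually,

$$
U\ge T(\kappa_{s-1}-\varepsilon)\ \text{ on }W_2\setminus W_1,\qquad U\ge3T/2\ \text{ on }W_1.\tag{27}
$$

Choose $\bar\xi\in W_1$ and positive weights $\bar\pi$ with $\mathcal H(\sum_j\bar\pi_j\varphi_{\bar\xi_j})<\kappa_s+\varepsilon/2$. Let $G$ be a ball around the parameter with components $\bar\xi$ and all rows equal to $\bar\pi$, with closure inside $\Theta$ and inside the well. Given $\varepsilon'>0$, a small enough radius ensures, on $G$,

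$$
\pi_{jl}\ge e^{-\varepsilon'}\bar\pi_l,\qquad\log\varphi_{\xi_j}(y)\ge\log\varphi_{\bar\xi_j}(y)-\varepsilon'(1+|y|^2).
$$

For small $\varepsilon'$, the strong law gives $U\le T(\kappa_s+\varepsilon)$ on $G$ eventually. With (27), this proves (11).

For (12) we use the following inequality (Kannan, Lovász & Simonovits, 1995; Bobkov, 1999). If $X$ has a log-concave density on a Euclidean space and $\chi$ is locally Lipschitz, then

$$
\operatorname{var}\chi(X)\le C\,E|X-EX|^2\,E|\nabla\chi(X)|^2,\tag{28}
$$

where $C$ is universal.

Let $X$ be $\xi$ in concave coordinates, under $P_{\mathbf x}$. For each component, the Jacobian contributes $(1/\sigma)^{-d-3}$ and the prior contributes $(1/\sigma)^{\gamma(d+\lambda_j+5)}$. The resulting power is positive, so $X$ has a log-concave density. By §3.1, $E\sigma_j^{-2}=O(T)$ and $E|X|^2=O(T^3)$, uniformly in $\gamma$ and $\mathbf x$.

Take $\chi=\{1-\operatorname{dist}(\xi,W_1)/\rho\}_+$, with the distance measured in $(m_j,\sigma_j)$. Its gradient vanishes almost everywhere off the wall. It is also bounded in concave coordinates, since the derivatives of $(m,\sigma)$ in these coordinates involve only $\sigma$, $m\sigma$ and $\sigma^2$. Therefore

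$$
P_{\mathbf x}(W_1)P_{\mathbf x}(W_1^c)\le P_{\mathbf x}(W_2\setminus W_1)+\operatorname{var}_{P_{\mathbf x}}\chi\le C'T^3P_{\mathbf x}(W_2\setminus W_1).
$$

By (2), the left side of (12) is at most $C'T^3\int_{W_2\setminus W_1}w^\gamma$. The wall has finite volume, so (11) gives (12).

### A-7: Proof of Theorem 2

As $s\ge3$, some fixed $\theta\in\Theta$ has components and identical rows that represent $f$. At this point $\Lambda\ge-\log s$, so $\inf U\le O(1)$. Statement (i) follows from (27).

For (ii), we kill the chain when it leaves $W_1$, and also when $w$ is too small at a change of temperature. The use of slowly rising thresholds is in the spirit of Hajek (1988). Put $\gamma(0)=1$ and

$$
z_l=\varepsilon T(2-l^{-1/2}),\qquad A_l=\frac{\exp(z_1+\cdots+z_{l-1})}{\operatorname{vol}(G)}.
$$

Before iteration $i$, raise the level from $\gamma(i-1)$ to $\gamma(i)$ in unit steps. At the step from $l$ to $l+1$, kill the chain if $w(\theta^{(i-1)})<e^{-z_l}$.

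At level $l$, the surviving chain has subprobability density at most $A_lw^l1_{W_1}$. This holds initially by (11). An iteration preserves it, because $w^l$ is invariant for $K_l$. A change of level preserves it, because $w^l\le e^{z_l}w^{l+1}$ on the retained set.

Since $\sum_{j<l}j^{-1/2}\ge2(\sqrt l-1)$, we have $lz_l-\sum_{j<l}z_j\ge\varepsilon T\sqrt l$. The total mass killed at changes of level is thus at most

$$
\sum_{l\ge1}A_le^{-lz_l}\operatorname{vol}(W_1)\le C'\sum_{l\ge1}e^{-\varepsilon T\sqrt l}\le e^{-\varepsilon T/2}
$$

for large $T$. By (12) and $A_\gamma\le C'e^{2\varepsilon T\gamma}$, an iteration at level $\gamma$ kills mass at most $e^{-\gamma T(\Delta_s-5\varepsilon)}$. Replacing $\varepsilon$ by $\varepsilon/5$ gives (13). The required size of $T$ does not depend on the schedule.

For (iii), choose $i_0$ so that the right side of (13), with the sum taken over all $i>i_0$, is less than one. From any initial law, $\theta^{(i_0)}$ has a density that is a finite mixture of positive continuous densities. Its law therefore dominates a positive multiple of the uniform law on $G$. Applying (ii) to the shifted schedule shows that, with positive probability, the chain stays in $W_1$ after time $i_0$. Convergence of the series forces $\gamma(i)\to\infty$, so $q_{\gamma(i)}(W_1)\to0$ by (i). Hence (4) fails.

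For the schedule (3), the series converges whenever $aT(\Delta_s-\varepsilon)>1$. Letting $\varepsilon\to0$ along a sequence completes the proof. ∎
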